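# REMOVING THE MATRIX BOUND FROM A NONMONOTONE TRUST REGION ALGORITHM FOR GENERAL CONSTRAINTS: THE SAFEGUARDED SR1 UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang's nonmonotone trust region algorithm for general constraints has a Kuhn-Tucker accumulation point if the iterates and the penalty parameter are bounded and the Hessian approximations grow at most linearly. We remove the last hypothesis for the symmetric rank one (SR1) update with its usual angle test, assuming locally Lipschitz gradients. The main tool is a bounded deterioration inequality for this update, which requires neither convexity nor linear independence of the steps. With one more acceptance test, every accumulation point is a Kuhn-Tucker point. A version with this test reaches accuracy $\epsilon$ in $O(\epsilon^{-3})$ iterations if, in addition, the Hessians and the multiplier estimates are Lipschitz. The constants are exponential in the dimension, and for the matrix inequality this is unavoidable.

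*Key words:* Constrained optimization, Nonmonotone trust region method, Symmetric rank one update, Bounded deterioration, Global convergence.

## 1. Introduction

This paper concerns quasi-Newton trust region methods for the problem

$$\min_{x\in\mathbb R^n}\ f(x) \tag{1.1}$$
$$\text{s.t.}\quad c_i(x)=0,\quad i=1,\dots,m_e, \tag{1.2}$$
$$c_i(x)\ge 0,\quad i=m_e+1,\dots,m, \tag{1.3}$$

where the functions are smooth and need not be convex.

Zhang [1] gave a nonmonotone version of the $L_\infty$ penalty algorithm of Yuan [2]. His main result [1, Theorem 4.5] yields a Kuhn-Tucker (K-T) accumulation point when the iterates, the penalty parameter and the model matrices $B_k$ are bounded. He also treats $\|B_k\|=O(k)$, with a changed penalty test.

Growth conditions of this kind are standard. Linear growth was treated by Powell [3] and, for composite problems, by Yuan [4]. Toint [5] weakened it to the divergence of a series. Recent work gives $O(\epsilon^{-2/(1-p)})$ iterations for growth of order $k^p$ with $p<1$ [6, 7], a bound exponential in $\epsilon^{-2}$ for $p=1$ [7], and convergence for other radius rules under linear growth [8]. In each case the growth condition must still be checked for the update in use.

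The Hessian of the Lagrangian is often indefinite, so a natural choice is the SR1 update. For a step $s\ne0$, a gradient difference $y$ and $r=y-Bs$, its usual form [9, Section 6.2] is

$$B^+=\begin{cases}B+\dfrac{rr^T}{r^Ts}, & \text{if } r\neq0 \text{ and } |r^Ts|\ge\gamma\|r\|_2\|s\|_2,\\[2mm] B,&\text{otherwise,}\end{cases} \tag{1.4}$$

where $\gamma\in(0,1)$ is fixed. The direct estimate lets $\|B\|_2$ grow by a factor $1+1/\gamma$ at each update, which is too fast for the results above.

Conn, Gould and Toint [10] proved convergence of the SR1 matrices when the iterates converge and the steps are uniformly linearly independent. Khalfan, Byrd and Schnabel [11, 12] dropped independence, but assumed that the matrices are bounded. Other analyses change the method. They skip every correction of large norm [13, Section 8.4], or keep $B_k$ above the Hessian of a strongly convex function [14]. To our knowledge, global convergence with (1.4) on nonconvex problems has not been proved without a further hypothesis on the matrices or the steps, even when $m=0$.

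We show that, in fixed dimension, the matrices (1.4) grow at most linearly whenever $\|y\|_2/\|s\|_2$ is bounded. More precisely, their error is controlled by the total variation of the averaged Hessians (Theorem 3.3). This has the following consequences when the gradients are locally Lipschitz and are evaluated in a bounded set.

- If the penalty parameter is bounded, Zhang's conclusion holds for SR1 matrices with no growth hypothesis. Updates may be skipped arbitrarily often and may be made after rejected steps. With an additional acceptance test, every accumulation point is a K-T point (Theorem 4.6).
- If the penalty parameter is unbounded under Zhang's changed test, there is an infeasible or singular stationary accumulation point. The subproblem multipliers need not be bounded (Lemma 4.3).
- With the additional test, a bounded penalty parameter, and Lipschitz Hessians and multiplier estimates, a version that updates only after accepted steps needs $O(\epsilon^{-3})$ iterations (Theorem 4.7).

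As a by-product we consider the monotone unconstrained method with exact steps and a Lipschitz Hessian, converging to a nondegenerate minimizer. If the angle test holds eventually, the rate is one-step Q-superlinear (Theorem 4.8). The corresponding result in [12] assumes bounded matrices and gives an $(n+1)$-step rate.

Section 2 states the algorithm, Section 3 proves the matrix inequality, and Section 4 contains the convergence analysis. Section 5 shows the limits of the matrix inequality, and Section 6 lists what remains open.

## 2. The Algorithm

Write $g=\nabla f$, $A=(\nabla c_1,\dots,\nabla c_m)$ and $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$. For $v\in\mathbb R^m$, let $v_i^-=v_i$ if $i\le m_e$ and $v_i^-=\min\{v_i,0\}$ otherwise. Put

$$h(x)=\|c(x)^-\|_\infty,\qquad P_\sigma(x)=f(x)+\sigma h(x),$$
$$\ell_\sigma(x;d)=g(x)^Td+\sigma\|(c(x)+A(x)^Td)^-\|_\infty .$$

The subproblem at $x_k$ is

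$$\min\ \phi_k(d)=\ell_\sigma(x_k;d)+\tfrac12d^TB_kd\qquad\text{s.t. } \|d\|_\infty\le\Delta_k. \tag{2.1}$$

As in [4], stationarity is measured by

$$\psi_\sigma(x,t)=\max_{\|d\|_\infty\le t}\,[\ell_\sigma(x;0)-\ell_\sigma(x;d)].$$

This function is continuous in $x$, and convexity gives $\psi_\sigma(x,t)\ge t\,\psi_\sigma(x,1)$ for $0\le t\le1$. For a fixed $\tau\in(0,1]$, we require a step with $\|s_k\|_\infty\le\Delta_k$ and

$$pred_k:=\phi_k(0)-\phi_k(s_k)\ge\tau\Big[\psi_\sigma(x_k,t)-\frac n2\|B_k\|_2t^2\Big]\quad\text{for all }t\in[0,\Delta_k]. \tag{2.2}$$

An exact solution of (2.1) satisfies (2.2) with $\tau=1$. So does a solution of the convex problem in which $B_k$ is replaced by $\|B_k\|_2I$. We use (2.2) in place of the decrease condition in [1], which is expressed through a multiplier estimate.

The index $k$ counts rejected as well as accepted steps. The matrix is revised at the iterations in a set $\mathcal U$, which contains all successful iterations and possibly others. Let $\nu_k=\max\{1,\#\{i\in\mathcal U:i<k\}\}$. The penalty test uses one of the following choices throughout the run:

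$$\text{(a) }\ \omega_k=\infty,\qquad \text{(b) }\ \omega_k=1/\nu_k,\qquad \text{(c) }\ \omega_k=\sigma/\|B_k\|_2, \tag{2.3}$$

where $\sigma/0=\infty$.

**Algorithm 2.1**

*Step 0.* Choose $x_0$, a symmetric $B_0$, positive numbers $\Delta_0,\sigma,\delta,T$, an integer $M\ge0$, $\eta\in(0,1)$ and $\kappa\in[0,\tau/4]$. Set $\sigma_{-1}=\sigma$ and $k=0$.

*Step 1.* Compute $s_k$ satisfying (2.2). Stop if $pred_k=0$ and $h(x_k)=0$.

*Step 2.* If

$$pred_k<\sigma\delta\min\{\Delta_k,h(x_k),\omega_k\}, \tag{2.4}$$

replace $(\sigma,\delta)$ by $(2\sigma,\delta/4)$ and return to Step 1. Otherwise set $\sigma_k=\sigma$, $\delta_k=\delta$ and

$$\epsilon_k=\max\big\{\psi_{\sigma_k}(x_k,1),\ \sigma_k\delta_k\min\{1,h(x_k)\}\big\}. \tag{2.5}$$

*Step 3.* Write $P=P_{\sigma_k}$. Choose $R_k$ between $P(x_k)$ and the largest value of $P$ at $x_k$ and the $M$ accepted points before it (or all of them, if there are fewer). Call the iteration successful if

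$$R_k-P(x_k+s_k)\ge\eta\,pred_k, \tag{2.6}$$
$$R_k-P(x_k+s_k)\ge\kappa\,[R_k-P(x_k)+\epsilon_k\|s_k\|_\infty]. \tag{2.7}$$

In that case set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\in[\Delta_k,2\Delta_k]$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/4$.

*Step 4.* If $k\notin\mathcal U$, set $B_{k+1}=B_k$. Otherwise use either of these rules.

- (R1) Choose $\lambda_k$ with $\|\lambda_k\|_1\le T\sigma_k$, and apply (1.4) to $B_k$, $s_k$ and $y_k=\nabla_x\mathcal L(x_k+s_k,\lambda_k)-\nabla_x\mathcal L(x_k,\lambda_k)$.
- (R2) Choose any symmetric $B_{k+1}$ with $\|B_{k+1}\|_2\le T\sigma_k\nu_{k+1}$.

Increase $k$ by one and go to Step 1.

In Step 3 we always have $pred_k>0$, so $s_k\neq0$. The multipliers of (2.1) satisfy $\|\lambda_k\|_1\le\sigma_k$, so they may be used in (R1) with $T=1$.

If $\kappa=0$, then (2.7) follows from (2.6), and $\epsilon_k$ need not be computed. If also $\mathcal U$ is the set of successful iterations, then choice (a) covers the algorithm of [1] with zero tolerances, and choice (b) covers its variant [1, (4.17)]. Our $M$ corresponds to $2M$ there. Rule (R2) contains both matrix classes of [1].

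For $\kappa>0$, test (2.7) combines two known devices: a reference value averaged with the current value [15], and a decrease proportional to the step length [16].

## 3. Some Preliminary Results

The minimax theorem gives

$$\psi_\sigma(x,1)=\min\big\{\|g(x)-A(x)\lambda\|_1+\sigma h(x)+\lambda^Tc(x):\ \|\lambda\|_1\le\sigma,\ \lambda_i\ge0\ (i>m_e)\big\}.$$

Hence $x$ is a K-T point if $h(x)=0$ and $\psi_\sigma(x,1)=0$. Letting $t\to0$ in (2.2) shows that the algorithm can stop only at such a point.

To describe the other possible limits, put

$$\theta(x)=1-\frac1{h(x)}\min_{\|d\|_\infty\le h(x)}\|(c(x)+A(x)^Td)^-\|_\infty\qquad\text{when } h(x)>0.$$

This function is continuous and nonnegative. By convexity, it vanishes exactly when $d=0$ minimizes the linearized violation over $\mathbb R^n$.

**Definition 3.1** (Yuan [2]). *A point $x^*$ is infeasible stationary if $h(x^*)>0$ and $\theta(x^*)=0$. It is singular stationary if $h(x^*)=0$ and it is the limit of infeasible points along which $\theta$ tends to zero.*

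The rest of this section concerns (1.4) alone. On a quadratic function, each SR1 correction lowers the rank of the error matrix. This classical fact does not survive perturbations, so we replace the rank by a Lipschitz function.

For a symmetric $E$, let $\mu_1(E)\le\dots\le\mu_n(E)$ be its singular values in increasing order. Define

$$K=1+\frac2{\gamma^2},\qquad \Gamma=\sum_{i=0}^{n-1}K^i,\qquad \Phi(E)=\sum_{i=1}^nK^{n-i}\mu_i(E).$$

The smallest singular values receive the largest weights. The definition and Weyl's inequality give

$$\|E\|_2\le\Phi(E)\le\Gamma\|E\|_2,\qquad |\Phi(E)-\Phi(F)|\le\Gamma\|E-F\|_2. \tag{3.1}$$

We shall also use the standard bound

$$\Big\|I-\frac{ab^T}{b^Ta}\Big\|_2\le\frac{\|a\|_2\|b\|_2}{|b^Ta|}\qquad(b^Ta\ne0). \tag{3.2}$$

To check it, take unit vectors $a,b$, and let $v$ be the image of a vector $z$. Then $v\perp b$ and $z-v$ is a multiple of $a$. Thus $\|z\|_2^2\ge\|v\|_2^2-(a^Tv)^2\ge(a^Tb)^2\|v\|_2^2$, by Bessel's inequality.

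**Lemma 3.2.** *Let $E$ be symmetric, let $Es\ne0$, and suppose that $|s^TEs|\ge\gamma\|Es\|_2\|s\|_2$. Then $E^+=E-Ess^TE/(s^TEs)$ satisfies*

$$\Phi(E^+)\le\Phi(E)-\frac\gamma2\,\frac{\|Es\|_2}{\|s\|_2}. \tag{3.3}$$

*Proof.* We may take $\|s\|_2=1$. Put $r=Es$, $\varrho=\|r\|_2$, $\mu_i=\mu_i(E)$, $\mu_i^+=\mu_i(E^+)$ and $\mu_0=0$. Since $\|E^+-E\|_2=\varrho^2/|s^Tr|\le\varrho/\gamma$, we have

$$\mu_i^+\le\mu_i+\varrho/\gamma,\qquad 1\le i\le n. \tag{3.4}$$

Let $p$ be the number of indices $i\ge1$ with $\mu_i\le\gamma\varrho/2$. Then $p<n$, because $\mu_n\ge\varrho$. We claim that

$$\mu_{i+1}^+\le K\mu_i,\qquad 0\le i\le p. \tag{3.5}$$

Fix such an $i$. Let $V$ be spanned by orthonormal eigenvectors of $E$ for the $i$ eigenvalues of smallest modulus, with $V=\{0\}$ if $i=0$. Write $s=s_V+w$, where $s_V\in V$ and $w\perp V$. The angle condition gives

$$\gamma\varrho\le|(Es_V)^Ts|+|w^Tr|\le\mu_i+\varrho\|w\|_2,$$

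so $\|w\|_2\ge\gamma/2$. In particular, $V+\operatorname{span}\{s\}$ has dimension $i+1$.

Let $z=v+\alpha s$ with $v\in V$. Since $w^Ts=\|w\|_2^2$ and $w^Tv=0$, we have $v=(I-sw^T/(w^Ts))z$. Hence (3.2) gives $\|v\|_2\le2\|z\|_2/\gamma$. Moreover, $E^+s=0$ and $E^+=(I-rs^T/(s^Tr))E$. A second use of (3.2) gives

$$\|E^+z\|_2=\|E^+v\|_2\le\frac{\|Ev\|_2}{\gamma}\le\frac{2\mu_i}{\gamma^2}\|z\|_2 .$$

The min-max characterization of singular values now proves (3.5).

Use (3.5) for $\mu_1^+,\dots,\mu_{p+1}^+$ and (3.4) for the remaining values. This yields

$$\begin{aligned}\Phi(E^+)&\le\sum_{i=1}^pK^{n-i}\mu_i+\sum_{i=p+2}^nK^{n-i}\Big(\mu_i+\frac\varrho\gamma\Big)\\ &=\Phi(E)-K^{n-p-1}\mu_{p+1}+\frac{\gamma\varrho}2\big(K^{n-p-1}-1\big),\end{aligned}$$

where we used $K-1=2/\gamma^2$. Since $\mu_{p+1}>\gamma\varrho/2$, inequality (3.3) follows. □

**Theorem 3.3.** *Let $B_1,\dots,B_N$ be generated by (1.4) from a symmetric $B_0$ and arbitrary pairs $(s_i,y_i)$ with $s_i\neq0$. Let $J$ be the set of indices $i<N$ at which a correction is made.*

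*(i) If $G_i$ are symmetric matrices with $G_is_i=y_i$, then*

$$\|B_N-G_{N-1}\|_2+\frac\gamma2\sum_{i\in J}\frac{\|y_i-B_is_i\|_2}{\|s_i\|_2}\le\Gamma\Big(\|B_0-G_0\|_2+\sum_{i=1}^{N-1}\|G_i-G_{i-1}\|_2\Big). \tag{3.6}$$

*(ii) If $\|y_i\|_2\le Y\|s_i\|_2$ for all $i$, then*

$$\|B_N\|_2\le\Gamma\,(\|B_0\|_2+2YN). \tag{3.7}$$

*Proof.* For $i\in J$, Lemma 3.2 applies to $E=B_i-G_i$ and $s=s_i$, and $E^+=B_{i+1}-G_i$. Thus

$$\Phi(B_{i+1}-G_i)\le\Phi(B_i-G_i)-\frac\gamma2\frac{\|y_i-B_is_i\|_2}{\|s_i\|_2}. \tag{3.8}$$

For $i\notin J$ the two values of $\Phi$ are equal. By (3.1),

$$\Phi(B_i-G_i)\le\Phi(B_i-G_{i-1})+\Gamma\|G_i-G_{i-1}\|_2 .$$

Summing these inequalities proves (i).

For (ii), choose a symmetric $G_i$ with $G_is_i=y_i$ and $\|G_i\|_2\le Y$. A multiple of a Householder reflection or of the identity will do. Then (3.1) and (3.8) give $\Phi(B_{i+1})\le\Phi(B_i)+2\Gamma Y$, and (3.7) follows. □

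## 4. Global Convergence

We work under the following hypothesis, which places no condition on the matrices.

**Assumption 4.1.** *The gradients of $f$ and of the $c_i$ are locally Lipschitz. The iterates and the points $x_k+s_k$, $k\in\mathcal U$, lie in a bounded set.*

When only accepted steps are used for updating, the second part just says that $\{x_k\}$ is bounded. Let $\Omega$ be a compact convex set containing these points and all points within $\infty$-distance 1 of an iterate. Let $L$ be a common Euclidean Lipschitz constant of the gradients on $\Omega$. The letter $C$ denotes positive constants independent of $k$.

**Lemma 4.2.** *There is a constant $T_1\geq1$ such that $\|B_k\|_2\le T_1\sigma_{k-1}\nu_k$ for all $k$.*

*Proof.* The matrix $B_k$ arises from $B_0$, or from the last matrix chosen by (R2), through at most $\nu_k$ uses of (R1). In each of these, $\|y_i\|_2\le L(1+T\sigma_{k-1})\|s_i\|_2$. By (3.7),

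$$\|B_k\|_2\le\Gamma\big[\|B_0\|_2+T\sigma_{k-1}\nu_k+2L(1+T\sigma_{k-1})\nu_k\big].$$

The claim follows because $\sigma_{k-1}\ge\sigma_{-1}>0$ and $\nu_k\ge1$. □

**Lemma 4.3.** *Let $\omega_k$ be given by (b) or (c), and suppose that $\sigma$ is increased infinitely often. Then every accumulation point of the sequence of points at which the increases occur is infeasible stationary or singular stationary.*

*Proof.* Consider an increase at $x=x_k$, so late that $\delta\le1$. Put $t_0=\min\{\Delta_k,h(x),\omega_k\}$. Since $pred_k\ge0$, test (2.4) gives $t_0>0$. By Lemma 4.2 and (2.3), $t_0\|B_k\|_2\le T_1\sigma$.

Scaling a minimizer in the definition of $\theta(x)$ shows that

$$\psi_\sigma(x,t)\ge(\sigma\theta(x)-\|g(x)\|_1)\,t,\qquad 0\le t\le h(x).$$

Take $t=\sqrt\delta\,t_0$ in (2.2) and use (2.4). We obtain

$$\sigma\delta t_0>\tau\sqrt\delta\,t_0\Big(\sigma\theta(x)-\|g(x)\|_1-\frac n2T_1\sigma\sqrt\delta\Big).$$

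Therefore $\theta(x)<\sqrt\delta\,(1/\tau+nT_1/2)+\|g(x)\|_1/\sigma$, and the right side tends to zero. The conclusion follows from Definition 3.1 and the continuity of $\theta$. □

The same proof applies to choice (a) if Steps 1 and 2 cycle forever at one iterate, since $t_0\|B_k\|_2$ is then fixed. That iterate is infeasible stationary.

For the iterations that reach Step 3, put

$$\beta_k=1+\sigma_k+\|B_k\|_2,\qquad t_k=\min\Big\{1,\ \omega_k,\ \frac{\epsilon_k}{n\beta_k}\Big\},\qquad a=\frac{\tau(1-\eta)}{2(1+L)} .$$

Let $S_k$ be the number of successful iterations among $0,\dots,k-1$.

**Lemma 4.4.** *The following inequalities hold:*

$$pred_k\ge\tfrac\tau2\,\epsilon_k\min\{\Delta_k,t_k\}, \tag{4.1}$$
$$\Delta_{k+1}\ge\min\{\Delta_k,\ at_k/4\}, \tag{4.2}$$
$$2k\le3S_k+\log_2(\Delta_0/\Delta_k). \tag{4.3}$$

*Proof.* Let $t=\min\{\Delta_k,t_k\}$. If $\epsilon_k=\psi_{\sigma_k}(x_k,1)$, then (2.2) gives $pred_k\ge\tau(\epsilon_kt-n\beta_kt^2/2)\ge\tau\epsilon_kt/2$. Otherwise, since (2.4) fails and $t\le1$,

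$$pred_k\ge\sigma_k\delta_k\min\{t,h(x_k)\}\ge\epsilon_kt .$$

This proves (4.1).

Suppose that $\Delta_k\le at_k$, and write $P=P_{\sigma_k}$. Taylor's theorem and (4.1) give

$$|P(x_k)-P(x_k+s_k)-pred_k|\le\frac n2(1+L)\beta_k\Delta_k^2\le\frac{(1+L)a}2\,\epsilon_k\Delta_k\le\frac{1-\eta}2\,pred_k .$$

So $P(x_k)-P(x_k+s_k)$ is at least $\eta\,pred_k$, and also at least $\tau\epsilon_k\Delta_k/4$. Since $R_k\ge P(x_k)$ and $\kappa\le\tau/4$, the iteration is successful. This proves (4.2).

Finally, $\Delta_k\le\Delta_0\,2^{S_k}4^{-(k-S_k)}$, which is (4.3). □

Let $k_0<k_1<\cdots$ be the successful iterations. Denote the accepted points by $z_0=x_0$ and $z_{j+1}=x_{k_j}+s_{k_j}$, and put

$$u_j=pred_{k_j}/\sigma_{k_j},\qquad v_j=\epsilon_{k_j}\|s_{k_j}\|_\infty/\sigma_{k_j}.$$

If there are only finitely many successful iterations, set the remaining $u_j$ and $v_j$ to zero.

**Lemma 4.5.** *Let $q_0=h(x_0)+(f(x_0)-\min_\Omega f)/\sigma_{-1}$. Then*

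$$\eta\sum_j\ \min_{j\le i\le j+M}u_i\le(M+1)q_0. \tag{4.4}$$

*If $\kappa>0$, then also*

$$\sum_j\max\{\eta u_j,\kappa v_j\}\le(M+1)\kappa^{-M}q_0. \tag{4.5}$$

*Proof.* On $\Omega$, the function $Q_\sigma=(P_\sigma-\min_\Omega f)/\sigma$ is nonnegative and nonincreasing in $\sigma$. Put $q_{j+1}=Q_{\sigma_{k_j}}(z_{j+1})$, and put $q_{j+1}=q_j$ if $k_j$ does not exist. Let $W_j=\max\{q_i:\max\{0,j-M\}\le i\le j\}$.

Since $Q_{\sigma_{k_j}}(z_i)\le q_i$ for $i\le j$, tests (2.6) and (2.7) imply

$$q_{j+1}\le W_j-\eta u_j,\qquad q_{j+1}\le(1-\kappa)W_j+\kappa q_j-\kappa v_j. \tag{4.6}$$

These inequalities also hold when $k_j$ does not exist. Thus $W_j$ is nonincreasing, and the first inequality gives

$$W_j-W_{j+M+1}\ge\eta\min_{j\le i\le j+M}u_i .$$

The left sides sum to at most $(M+1)q_0$, which proves (4.4).

By (4.6), $W_j-q_{j+1}\ge\max\{\eta u_j,\kappa v_j\}$, and $W_j-q_{i+1}\ge\kappa(W_j-q_i)$ for $i>j$. Hence

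$$W_j-W_{j+M+1}\ge\kappa^M\max\{\eta u_j,\kappa v_j\}.$$

Summation proves (4.5). □

We can now prove the main theorem. Given Lemma 4.2, its first part follows the harmonic series argument of Powell [3] and Zhang [1].

**Theorem 4.6.** *Let Assumption 4.1 hold, and let $\omega_k$ be any of the choices (2.3). Suppose that Algorithm 2.1 does not stop and that $\sigma$ is increased only finitely often.*

*(i) We have $\liminf\epsilon_k=0$, and some accumulation point of $\{x_k\}$ is a K-T point.*

*(ii) If $\kappa>0$, then $\epsilon_k\to0$, and every accumulation point is a K-T point.*

*Proof.* For large $k$ the parameters $\sigma_k,\delta_k$ are constant. By (2.5), $\epsilon_k=e(x_k)$ for a continuous function $e$ that vanishes only at K-T points. It therefore suffices to prove the assertions on $\epsilon_k$.

(i) Suppose that $\liminf\epsilon_k>0$. Since $\nu_k\le k+1$, Lemma 4.2 gives $t_k\ge1/(C(k+1))$ for large $k$. By (4.2) and induction, $\Delta_k$ has a lower bound of the same form. By (4.1), so has $pred_k$.

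Now (4.3) gives $S_k\ge k/2$ for large $k$. Hence there are infinitely many successful iterations, and $k_j\le2j$ for large $j$. It follows that $u_j\ge1/(Cj)$ for large $j$, which contradicts (4.4).

(ii) If there are finitely many successful iterations, then $x_k$ is eventually constant and (i) applies. Otherwise $\liminf e(z_j)=0$ by (i), and $\sum_je(z_j)\|z_{j+1}-z_j\|_\infty<\infty$ by (4.5).

Suppose that $e(z_j)\ge2\epsilon>0$ for infinitely many $j$. For each such $j$, let $j'>j$ be the first index with $e(z_{j'})<\epsilon$. Then

$$\|z_{j'}-z_j\|_\infty\le\frac1\epsilon\sum_{i\ge j}e(z_i)\|z_{i+1}-z_i\|_\infty\to0 .$$

This contradicts the uniform continuity of $e$ on $\Omega$. □

With choice (b) or (c), Lemma 4.3 and Theorem 4.6 cover every run that satisfies Assumption 4.1. Such a run reaches or accumulates at a K-T point, an infeasible stationary point or a singular stationary point.

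So far only (3.7) has been used. The sharper inequality (3.6) gives a polynomial bound on the number of iterations, however many updates are skipped.

**Theorem 4.7.** *Let Assumption 4.1 hold, and let the Hessians of $f$ and the $c_i$ be Lipschitz on $\Omega$. Let $\kappa>0$, and use choice (a) or (c). Suppose that the matrix is revised only at successful iterations, always by (R1), with $\lambda_k=\lambda(x_k)$ for a Lipschitz function $\lambda$ on $\Omega$. Let $0<\epsilon\le1\le\bar\sigma$. If $\epsilon_k\ge\epsilon$ and $\sigma_k\le\bar\sigma$ for all $k<N$, then*

$$N\le C\,\bar\sigma^2\epsilon^{-3}.$$

*Here $C$ depends only on the dimensions, on $f$, $c$ and $\lambda$ over $\Omega$, and on the parameters and initial values.*

*Proof.* By (4.5), the accepted steps with index below $N$ have total length at most $C\bar\sigma/\epsilon$. The matrices

$$G_j=\int_0^1\nabla^2_{xx}\mathcal L\big(z_j+t\,s_{k_j},\lambda(z_j)\big)\,dt$$

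are bounded and satisfy $G_js_{k_j}=y_{k_j}$. The Lipschitz hypotheses give

$$\|G_j-G_{j-1}\|_2\le C(\|s_{k_j}\|_\infty+\|s_{k_{j-1}}\|_\infty).$$

By (3.6), $\beta_k\le C\bar\sigma/\epsilon$ for $k<N$. Since $\omega_k\ge\sigma_{-1}/\beta_k$, it follows that $t_k\ge\epsilon^2/(C\bar\sigma)$. By (4.2), $\Delta_k\ge\epsilon^2/(C\bar\sigma)$ for $k\le N$.

Hence (4.1) gives $u_j\ge\epsilon^3/(C\bar\sigma^2)$ whenever $k_j<N$. By (4.5), $S_N\le C\bar\sigma^2\epsilon^{-3}$, and (4.3) completes the proof. □

For equality constraints whose Jacobian has full rank on $\Omega$, the least squares multiplier is an admissible function $\lambda$.

We end this section with the setting of [12], where boundedness of the matrices now becomes a conclusion. The argument for finite length follows the pattern of Powell [17].

**Theorem 4.8.** *Let $m=M=\kappa=0$, use choice (a), and let Assumption 4.1 hold with $\nabla^2f$ Lipschitz on $\Omega$. Suppose that (2.1) is solved exactly, that (R1) is used at every iteration, and that the radius is enlarged only when $\|s_k\|_\infty\ge\Delta_k/2$. Let an infinite run converge to $x^*$, where $H=\nabla^2f(x^*)$ is positive definite. Then $\{B_k\}$ converges. If the angle inequality in (1.4) holds for all large $k$, then $x_k\to x^*$ Q-superlinearly.*

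*Proof.* By Theorem 4.6, $g(x^*)=0$. Write $g_k=g(x_k)$ and $F_k=f(x_k)-f(x^*)$, so that $\epsilon_k=\|g_k\|_1$. Put

$$D_k=1+\sum_{j:\,k_j\le k}\|s_{k_j}\|_\infty .$$

A success raises the radius by at most $2\|s_k\|_\infty$, and a failure lowers it by at least $\frac34\|s_k\|_\infty$. Hence $\sum_{i\le k}\|s_i\|_\infty\le CD_k$. The matrices $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ satisfy

$$\|G_k-G_{k-1}\|_2\le C(\|s_k\|_\infty+\|s_{k-1}\|_\infty),$$

so (3.6) gives $\beta_k\le CD_k$.

Let $k$ be large and successful. Then $0\le F_{k+1}<F_k$, and local strong convexity gives $\|s_k\|_\infty\le C\sqrt{F_k}\le C\|g_k\|_1$. By (2.6) and (4.1), $F_k-F_{k+1}\ge\sqrt{F_k}\,\|s_k\|_\infty/(CD_k)$. Thus

$$\frac{D_k-D_{k-1}}{D_k}\le C\big(\sqrt{F_k}-\sqrt{F_{k+1}}\big).$$

The left sides are therefore summable. Their sum over $k+1,\dots,l$ is at least $1-D_k/D_l$, so $\{D_k\}$ is bounded and $\sum\|s_k\|_\infty<\infty$.

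Put $r_k=y_k-B_ks_k$. By (3.6), the quotients $\|r_k\|_2/\|s_k\|_2$ are summable over the iterations at which a correction is made. Each correction has norm at most $\|r_k\|_2/(\gamma\|s_k\|_2)$, so $\{B_k\}$ converges.

Now suppose that the angle inequality holds for all large $k$. Then $r_k=o(\|s_k\|_2)$, and hence $(B_k-H)s_k=o(\|s_k\|_2)$. Optimality of $s_k$ gives $(g_k+B_ks_k)^Ts_k\le0$, so for large $k$

$$pred_k\ge\tfrac12s_k^TB_ks_k\ge\|s_k\|_2^2/C .$$

The actual reduction differs from $pred_k$ by $o(\|s_k\|_2^2)$. Consequently all late iterations succeed, the radius stays away from zero, and eventually $B_ks_k=-g_k$. Then $g_{k+1}=r_k=o(\|s_k\|_2)=o(\|g_k\|_2)$, which proves the rate. □

## 5. Examples

The following examples concern the updates with prescribed pairs $(s_i,y_i)$. They are not claimed to be runs of Algorithm 2.1.

**Example 5.1** (linear growth occurs). Let $n=2$, $\gamma\le1/\sqrt2$, $B_0=0$ and $s_i=e_1$. Let $y_i$ cycle through $(1,1)^T$, $(2,0)^T$ and $(0,0)^T$. The residuals are $(1,1)^T$, $(1,-1)^T$ and $(-2,0)^T$, and all pass the test. Direct calculation gives $B_{3j}=\operatorname{diag}(0,2j)$, so the order in $N$ in (3.7) is exact.

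Some test is necessary. Without one, the single pair $s=e_1$, $y=(\xi,1)^T$ with small $\xi\ne0$ gives $\|B_1\|_2\ge1/|\xi|$.

**Example 5.2** (the constant must be exponential in $n$). Suppose that $B$ vanishes on a subspace $V$ of dimension $l\ge1$. We claim that, for either sign, $2^l-1$ updates with $\|y\|_2\le\|s\|_2$ can change $B$ into $B\pm\gamma^{1-l}vv^T$ for some unit vector $v\in V$.

For $l=1$, take $s=v$ and $y=\pm v$. For $l>1$, put $\mu=\gamma^{2-l}$. By induction, first add $\mu v_1v_1^T$, and then work in $V\cap v_1^\perp$ to add $-\mu v_2v_2^T$. Now take

$$y=0,\qquad s=v_1\cos\alpha+v_2\sin\alpha,\qquad\cos2\alpha=\mp\gamma .$$

Then $\|r\|_2=\mu$ and $r^Ts=\pm\gamma\mu$, so the correction is made. The total change in $B$ is supported on $\operatorname{span}\{v_1,v_2\}$, annihilates $s$, and has trace $\pm\mu/\gamma$. This proves the claim.

With $B_0=0$ and $l=n$, it follows that any constant replacing $\Gamma$ in (3.7) is at least $(2\gamma)^{1-n}/4$. This is exponential in $n$ when $\gamma<1/2$.

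**Example 5.3** (damped BFGS). The experiments in [1] use Powell's damped BFGS update. It replaces $y$ by $\bar y=\vartheta y+(1-\vartheta)Bs$, where $\vartheta\in(0,1]$ is the largest value with $s^T\bar y\ge0.1\,s^TBs$. This update has no analogue of Theorem 3.3.

Indeed, take $B_0=I$, $s_i=e_1$ and $y_i=e_2$. These pairs come from the quadratic $x_1x_2$. Then $\vartheta=0.9$ and $B_ie_1=(10^{-i},1-10^{-i})^T$. Positive definiteness forces $\|B_i\|_2\ge0.81\cdot10^i$ for $i\ge1$.

Linear growth returns if the update is skipped unless $s^T\bar y\ge\gamma\|s\|_2\|\bar y\|_2$. To see this, let $B$ be positive definite, $\|s\|_2=1$, $\|y\|_2\le Y$ and $b=s^TBs$. The trace changes by $\|\bar y\|_2^2/(s^T\bar y)-\|Bs\|_2^2/b$.

- If $b\le100Y$, the change is at most $s^T\bar y/\gamma^2\le10Y/\gamma^2$.
- If $b>100Y$, then $s^T\bar y=0.1b$ and $1-\vartheta\le0.11$. Hence $\|\bar y\|_2\le0.12\|Bs\|_2$, and the change is negative.

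With the multipliers of (R1), these matrices satisfy the bound in (R2) for a suitable constant. Lemma 4.3 and Theorem 4.6 therefore apply to them as well.

## 6. Conclusions and Discussions

For the SR1 update with its usual angle test, the matrix hypothesis in Zhang's theorem can be dropped. The reason is Lemma 3.2, which does not depend on the algorithm and can be used wherever a convergence theorem asks for linear growth. The constant $\Gamma$ is very large for practical values of $\gamma$ and $n$, so our bounds are not estimates of actual running time. We have made no numerical experiments.

Several questions remain open. We have not treated a penalty parameter that diverges over infinitely many iterations under choice (a), nor the damped BFGS update without an angle test. We do not know whether the exponent 3 in Theorem 4.7 can be lowered. Finally, extending Theorem 4.8 to nonlinear constraints would require control of the Maratos effect.

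## References

[1] H. Zhang, "A nonmonotone trust region algorithm for nonlinear optimization subject to general constraints", *J. Comput. Math.*, **21** (2003), 237–246.

[2] Y. Yuan, "On the convergence of a new trust region algorithm", *Numer. Math.*, **70** (1995), 515–539.

[3] M.J.D. Powell, "On the global convergence of trust region algorithms for unconstrained minimization", *Math. Prog.*, **29** (1984), 297–303.

[4] Y. Yuan, "Conditions for convergence of trust region algorithms for nonsmooth optimization", *Math. Prog.*, **31** (1985), 220–228.

[5] Ph.L. Toint, "Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space", *IMA J. Numer. Anal.*, **8** (1988), 231–252.

[6] G. Leconte and D. Orban, "Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization", arXiv:2312.15151.

[7] Y. Diouane, M.L. Habiboullah and D. Orban, "Complexity of trust-region methods in the presence of unbounded Hessian approximations", arXiv:2408.06243.

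[8] J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity", arXiv:2606.30202.

[9] J. Nocedal and S.J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[10] A.R. Conn, N.I.M. Gould and Ph.L. Toint, "Convergence of quasi-Newton matrices generated by the symmetric rank one update", *Math. Prog.*, **50** (1991), 177–195.

[11] H.F. Khalfan, R.H. Byrd and R.B. Schnabel, "A theoretical and experimental study of the symmetric rank-one update", *SIAM J. Optim.*, **3** (1993), 1–24.

[12] R.H. Byrd, H.F. Khalfan and R.B. Schnabel, "Analysis of a symmetric rank-one trust region method", *SIAM J. Optim.*, **6** (1996), 1025–1039.

[13] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM, 2000.

[14] H. Ye, D. Lin, X. Chang and Z. Zhang, "Towards explicit superlinear convergence rate for SR1", *Math. Prog.*, **199** (2023), 1273–1303.

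[15] M. Ahookhosh and K. Amini, "An efficient nonmonotone trust-region method for unconstrained optimization", *Numer. Algorithms*, **59** (2012), 523–540.

[16] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions", *SIAM J. Optim.*, **16** (2005), 531–547.

[17] M.J.D. Powell, "Convergence properties of a class of minimization algorithms", in *Nonlinear Programming 2*, Academic Press, 1975, 1–27.
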